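# Heavy-Tailed Conditioners with Unknown Dependence: Minimax Exponents for Conditional Independence Testing under Additive Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based conditional independence tests need the means of $X$ and $Y$ given $Z$, and heavy tails leave part of the range of $Z$ almost unsampled. The GFCM test of Averin, Moysiadis and Katakis (2026) fits additive splines to the ranks of $Z$. It leaves heavy-tailed conditioners with non-polynomial means to slower learners. We determine how much any learner can achieve.

Suppose that both means are sums of bounded $s$-Hölder functions of single coordinates, and that the residuals have bounded conditional fifth moments. Let $Z$ have a fixed number $d\ge2$ of coordinates, with tail index at least $\nu$ and arbitrary unknown dependence. We prove four results. (i) The smallest uniformly detectable expected conditional covariance is $n^{-\kappa+o(1)}$, where $\kappa=\min\{1/2,\,2s,\,\nu/(\nu+1)\}$. For $s>1/4$, root-$n$ testing is possible exactly when $\nu\ge1$, the Cauchy index. (ii) The lower bound persists with Gaussian noise and known Student marginals. (iii) A statistic built from least squares fits attains the exponent without knowing $\nu$. (iv) If the joint law of $Z$ is known, the exponent becomes $\min\{1/2,\,4s/(4s+1),\,2\nu/(2\nu+1)\}$, and the critical index falls to $1/2$.

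The results extend to interactions of order $q$ when $d\ge2q$. They are worst-case statements, and the tail obstruction concerns edges that act only when $Z$ is extreme.

## 1 Introduction

Algorithms such as PC (Spirtes et al., 2000) remove the edge between $X$ and $Y$ once a test accepts $X\perp\!\!\!\perp Y\mid Z$ for some set $Z$ of other variables. The algorithm chooses $Z$, so any heavy-tailed variable in the data may end up as a conditioner.

The Generalised Covariance Measure (GCM; Shah and Peters, 2020) averages the product of two regression residuals. The Generalised Feature Covariance Measure (GFCM; Averin et al., 2026) extends it to scale and quantile features, using additive splines in the ranks of $Z$. Its validity theorem asks that the additive components be Hölder of order $s>1/2$ on the rank scale. For an unbounded conditioner, this forces every component to converge in the tails. The condition excludes even $\sin(1.5z)$, one of the means in that paper's benchmark. Its authors list heavy tails combined with a non-polynomial mean as a limitation, and regard it as one that a slower regression method can remove.

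One could discard the extreme observations. That also discards any dependence switched on by extreme conditions, as when two assets move together only in a crash. We ask whether a test can keep its level while remaining sensitive to the whole population effect.

Two known results suggest that one conditioner with a known law should settle the question. Additive regression attains the one-dimensional rate (Stone, 1985). Also, on a cube with a design density bounded above and below, knowing that density does not change the smoothness threshold for root-$n$ inference (Liu et al., 2017). With heavy tails, both suggestions are misleading. A second conditioner doubles the critical tail index, and the cause is the unknown dependence between the two.

**Contributions.** All results hold at fixed depth $d$, under the tail, smoothness and moment conditions of Section 2. Here we describe the additive case.

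1. **The statistic** (Section 3). We combine least squares fits into a quadratic form that needs no density bound on $Z$. When $s>1/4$ and $\nu>1$, it is asymptotically equivalent to the average product of the true residuals (Theorem 1). In this range the limitation above disappears for the covariance component of GFCM.

2. **Undetectable edges** (Theorem 2). At every depth $d\ge2$, we construct smooth additive confounding that imitates a conditional dependence. The marginals of $Z$ are exactly Student, and the location, sign and size of the dependence are known to the tester. Versions of the construction hide mean, scale and shape edges.

3. **The exact exponents** (Theorem 3). The upper and lower exponents for the expected conditional covariance agree for every $s$ and $\nu$. We obtain them both for an unknown joint law of $Z$, with $d\ge2$, and for a known one.

Section 2 fixes the model, Section 3 defines the statistic, and Section 4 states the results. Sections 5 and 6 cover earlier work and limitations. The longer proofs are in the appendix.

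## 2 Preliminaries

**The effect.** We observe $n$ independent copies of $(X,Y,Z)\in\mathbb R\times\mathbb R\times\mathbb R^d$. Write $m_X(Z)=\mathbb E[X\mid Z]$ and $e_X=X-m_X(Z)$, and likewise for $Y$. The effect is
$$\beta=\mathbb E[e_Xe_Y]=\mathbb E\,\mathrm{Cov}(X,Y\mid Z).$$
It vanishes under conditional independence. The variables $X$ and $Y$ may be fixed features of the raw data, such as category or exceedance indicators.

**The model.** Fix $s,\nu>0$, an interaction order $1\le q\le d$, and a constant $C_0$. Additive means correspond to $q=1$. The class $\mathcal P$ consists of the distributions satisfying three conditions.

- **(M1)** $\Pr(|Z_j|>t)\le C_0t^{-\nu}$ for all $j$ and all $t>0$.
- **(M2)** Each of $m_X,m_Y$ has the form $\sum_{|\Gamma|=q}g_\Gamma(z_\Gamma)$, where $\Gamma$ runs over sets of coordinates. On $\mathbb R^q$, the derivatives of $g_\Gamma$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $C_0$. Those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $C_0$.
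- **(M3)** $\mathbb E[|e_X|^5+|e_Y|^5\mid Z]\le C_0$.

We take $C_0\ge64$, large enough that the Student law $t_\nu$ satisfies (M1). Nothing is assumed about the dependence among the coordinates of $Z$. Constants $c,C$ depend only on quantities held fixed.

**The separation rate.** For a class $\mathcal C$, consider testing its conditionally independent members against its members with $|\beta|\ge\delta$. Let $\delta_n(\mathcal C)$ be the infimum of those $\delta$ for which some test has worst-case type I and type II errors summing to at most $1/2$. For a tester who knows the law of $Z$, put
$$\delta_n^{\rm known}=\sup_{P_Z}\ \delta_n(\{P\in\mathcal P:Z\sim P_Z\}).$$

By Markov's inequality, an estimator with $\mathbb E|\hat\beta-\beta|\le a$ throughout $\mathcal C$ gives $\delta_n(\mathcal C)\le8a$. Conversely, $\delta_n(\mathcal C)\ge\delta$ if a mixture of null sample laws is at total variation distance less than $1/2$ from a mixture of sample laws with $\beta\ge\delta$.

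## 3 Methods

### 3.1 A quadratic form with corrected diagonal

Let $\mathbf X,\mathbf Y\in\mathbb R^n$ be the response vectors. We use $\hat\beta=\mathbf X^\top Q\mathbf Y/n$, where $Q$ depends only on the conditioners. The matrix should nearly annihilate the means. Its diagonal should also be close to one, so that each observation's conditional covariance receives the correct weight.

A least squares residual projection has the first property, but it underweights points of high leverage. We correct the diagonal at the points of low leverage, and pass the remaining points to a coarser regression fitted to them alone.

**The regression spaces.** Divide $\mathbb R^d$ into the shells
$$B_0=\{\|z\|_\infty\le1\},\qquad B_j=\{2^{j-1}<\|z\|_\infty\le2^j\},\quad j\ge1.$$
By (M1), $\Pr(Z\in B_j)\le C2^{-j\nu}$.

Fix a degree $p\ge\lceil s\rceil-1$ and put $D_*=\binom dq\binom{p+q}q$. For $T\ge1$ and $D\ge D_*T^q$, split $[-T,T]$ into $\lfloor(D/D_*)^{1/q}\rfloor$ equal intervals. Let $V(T,D)$ consist of sums of functions of $q$ coordinates, each a polynomial of degree at most $p$ on every cube of the resulting grid. Taylor's theorem gives, for every $m$ as in (M2),
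$$\dim V(T,D)\le D,\qquad \inf_{f\in V(T,D)}\ \sup_{[-T,T]^d}|m-f|^2\le C\,(T^q/D)^{2s/q}.\tag{1}$$

**Algorithm 1.** The input is the sample and a fraction $\eta\in(0,1]$. Carry out steps 1 and 2 separately in each occupied shell $B_j$.

1. Set $T=2^j$. Let $S_0$ index the $N$ observations in the shell. Set $t_i=1$ for $i\in S_0$, and $D_k=5^{-6k}\eta N$.
2. For $k=0,1,\dots$, while $D_k\ge D_*T^q$:
   - Let $R_k$ be the residual projection for least squares on $V(T,D_k)$, using only the observations in $S_k$.
   - Put $S_k^+=\{i\in S_k:(R_k)_{ii}\ge3/4\}$.
   - Solve $\sum_{l\in S_k^+}(R_k)_{il}^2\,w_l=t_i$ for $i\in S_k^+$, and set $w=0$ elsewhere.
   - Put $Q_k=R_k\,\mathrm{diag}(w)\,R_k$, replace each $t_i$ by $t_i-(Q_k)_{ii}$, and set $S_{k+1}=S_k\setminus S_k^+$.
3. Pad the matrices $Q_k$ with zeros and sum them over steps and shells to obtain $Q$. Return $\hat\beta=\mathbf X^\top Q\mathbf Y/n$.

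Lemma 1 shows that the linear systems are always solvable. The algorithm does not use $\nu$ or $C_0$, and it needs only an upper bound on $s$.

### 3.2 Calibration

In each shell let $\hat e_X=R_0\mathbf X$ and $\hat e_Y=R_0\mathbf Y$, with zero residuals if step 2 was never executed. Clip the residuals at $\pm\eta^{-1/8}$, and let $\hat\sigma^2$ be the sample variance of their products. The studentized test rejects when $\sqrt n\,|\hat\beta|>z_{1-\alpha/2}\,\hat\sigma$.

## 4 Theoretical properties

### 4.1 Validity

Put
$$\theta=\min\{2s/q,\ 2/3\},\qquad \tau=\frac{\nu}{\nu+q},\qquad r_n=(n^{-\theta}+n^{-\tau})(\log n)^{\mathbf 1\{\theta=\tau\}}.$$

**Theorem 1 (Approximation of the true residual product).** *For every $d\ge q$, $n\ge2$, $\eta\in(0,1]$ and $P\in\mathcal P$,*
$$\mathbb E\Big|\hat\beta-\frac1n\sum_{i=1}^ne_{X,i}\,e_{Y,i}\Big|\le C\Big(\frac{r_n}{\eta}+\sqrt{\frac\eta n}\Big).$$
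*In particular, $\eta=1$ gives $\mathbb E|\hat\beta-\beta|\le C(n^{-1/2}+r_n)$.*

**Corollary 1 (Asymptotic level).** *Let $s>q/4$, $\nu>q$ and $\eta=1/\log n$. Then $\sqrt n(\hat\beta-\beta)/\hat\sigma$ converges in law to $\mathcal N(0,1)$, uniformly over the members of $\mathcal P$ with $\mathrm{Var}(e_Xe_Y)\ge1/C_0$.*

Every $R_k$ annihilates polynomials of degree at most $p$ in any $q$ coordinates. Both results therefore survive the addition of such terms to the means, with arbitrary coefficients. For example, they cover a linear trend plus a sinusoid under $t_3$ conditioners with any copula.

### 4.2 Undetectable edges

One construction handles several kinds of edge.

**Definition 1 (Response family).** A response family is a family of densities $L(u,v,\rho)$ for $(X,Y)$, indexed by a neighbourhood of $0\in\mathbb R^3$ and infinitely differentiable as a map into $L^1$. We require that $X$ and $Y$ be independent when $\rho=0$, and that
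$$\partial_\rho L=\partial_u\partial_vL.\tag{2}$$

The bivariate normal density with means $u,v$, unit variances and correlation $\rho$ is an example. Another is
$$L=f(x)g(y)\big[(1+u\phi(x))(1+v\psi(y))+\rho\,\phi(x)\psi(y)\big],\tag{3}$$
where $\phi$ and $\psi$ are bounded and centered under the densities $f$ and $g$. This includes binary responses.

For normal $f$ and $g$, an odd $\phi$ and an even $\psi$ in (3) give a scale edge. The mean of $Y$ stays zero, while GFCM's mean–scale effect is proportional to $\rho$. If instead $\psi$ is orthogonal to $y$ and $y^2$, the edge changes neither the mean nor the variance of $Y$.

**Theorem 2 (Additive confounding imitates an edge).** *Let $d\ge2q$. Fix a response family, a number $\epsilon>0$ and a sequence $\pi=\pi_n\in(0,1/4]$. Put*
$$\rho_n=n^{-\epsilon}\min\big\{1,\ (n\pi^{1+q/\nu})^{-2s/q}\big\}.$$
*For all large $n$, there are a function $\rho:\mathbb R^d\to[0,\rho_n]$ and two finite families of distributions with the following properties.*

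1. *Every $Z_j$ has law $t_\nu$, and $\Pr(\rho(Z)=\rho_n)\ge\pi/2$.*
2. *Given $Z$, the response has density $L(u(Z),v(Z),0)$ in the first family and $L(u(Z),v(Z),\rho(Z))$ in the second. The functions $u,v$ vary between members and satisfy (M2).*
3. *The total variation distance between the two averaged sample laws tends to zero.*

The theorem has content for every tail index. For additive means and $t_3$ conditioners, take $\pi=n^{-3/4}$. A Gaussian edge of correlation $n^{-\epsilon}$ then acts on about $n^{1/4}$ observations, yet no valid test has asymptotically nontrivial worst-case power against it. If the means were known, it would be detected with probability tending to one whenever $\epsilon<1/8$.

The idea is easiest to see for $q=1$. Cut the tails of $Z_1$ and $Z_2$ into cells, and view an observation as an edge joining two cells. With many more cells than observations, the observed graph consists of small trees.

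Give each cell a hidden sign that shifts the means, and let the copula give joined signs correlation $\lambda$. The shift at one observation has variance $2(1+\lambda)$. The shifts at two different observations of a tree have covariance $(1+\lambda)^2\lambda^j$ for some $j\ge0$. At $\lambda=-1$, the variance has a simple zero and every covariance has a double zero. Differentiating there leaves a term confined to single observations, which is the signature of a conditional dependence. Lemma 2 converts this formal derivative into genuine probability distributions.

The same argument applies to the categorical conditioners of mixed-type data.

**Corollary 2 (Two categorical conditioners).** *Let $Z_1,Z_2$ each be uniform on $M$ levels, with unknown joint law, and let $X,Y\in\{-1,1\}$ have additive conditional means. Consider testing conditional independence against $\mathrm{Cov}(X,Y\mid Z)\equiv\rho$.*

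*For every $\epsilon>0$ there are $\rho>0$ and an integer $M_0$ with the following property. If $n\le M^{1-\epsilon}$ and $M\to\infty$ through multiples of $M_0$, the smallest sum of worst-case errors tends to one. Conversely, $n\ge4M+C/\rho^2$ observations make that sum at most $1/2$.*

### 4.3 The minimax exponents

**Theorem 3 (Separation rates).** *Fix $s,\nu>0$.*

*(i) If $d\ge2q$, then $\delta_n(\mathcal P)=n^{-\kappa+o(1)}$, where*
$$\kappa=\min\Big\{\frac12,\ \frac{2s}q,\ \frac{\nu}{\nu+q}\Big\}.$$
*The same holds for the subclass in which every $Z_j$ has law $t_\nu$ and $(X,Y)$ is conditionally Gaussian with unit variances.*

*(ii) For every $d\ge q$, $\delta_n^{\rm known}=n^{-\kappa^\circ+o(1)}$, where*
$$\kappa^\circ=\min\Big\{\frac12,\ \frac{4s}{4s+q},\ \frac{2\nu}{2\nu+q}\Big\}.$$

*Proof.* Theorem 1 gives the upper bound in (i). For the lower bound, apply Theorem 2 to the Gaussian family, where $\beta\ge\pi\rho_n/2$. The choice $\pi=n^{-\tau}$ gives $\delta_n\ge n^{-\tau-\epsilon}/2$. The choice $\pi=1/4$ gives $\delta_n\ge cn^{-2s/q-\epsilon}$. Here $\epsilon>0$ is arbitrary.

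Finally, take zero means and a constant correlation $c/\sqrt n$. The sample has Kullback–Leibler divergence $O(c^2)$ from the sample with zero correlation. Thus $\delta_n\ge c/\sqrt n$ for small $c$, whether or not the law of $Z$ is known. The rest of (ii) is proved in Appendix C. ∎

**Corollary 3 (Tail threshold).** *If $d\ge2q$ and $s>q/4$, then $\delta_n(\mathcal P)=O(n^{-1/2})$ if and only if $\nu\ge q$.*

Indeed, $r_n=O(n^{-1/2})$ when $\nu\ge q$, and $\kappa<1/2$ otherwise. For additive means with $s>1/4$, the results read as follows.

| Depth | Known about $Z$ | Exponent | Critical tail index |
|---|---|---|---|
| $d=1$ | its $t_\nu$ law | $\min\{1/2,\ 2\nu/(2\nu+1)\}$ | $1/2$ |
| $d\ge2$ | its joint law | $\min\{1/2,\ 2\nu/(2\nu+1)\}$ | $1/2$ |
| $d\ge2$ | its $t_\nu$ marginals | $\min\{1/2,\ \nu/(\nu+1)\}$ | $1$ |
| $d\ge2$ | only (M1) | $\min\{1/2,\ \nu/(\nu+1)\}$ | $1$ |

A rank transform estimates the marginals of $Z$. The last two rows show that even exact knowledge of them leaves the exponent unchanged.

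## 5 Related Work

Shah and Peters (2020) prove that conditional independence cannot be tested without restricting the null. Neykov et al. (2021) obtain minimax rates under smoothness, for compactly supported conditioners. For the expected conditional covariance on a cube, Robins et al. (2008, 2009) obtain the exponent $\min\{1/2,4s/(4s+d)\}$ when the design density is known or smooth enough. Theorem 3(ii) adapts their estimator and their type of prior to shells, and serves here as the benchmark for part (i).

Liu et al. (2017) remove density smoothness in the root-$n$ range, while retaining upper and lower density bounds. Aronow and Lopatto (2026) study variance estimation under rough designs. Ferrere et al. (2026) study additive regression under unknown dependent designs with bounded joint density. Kohler et al. (2009) replace bounded support by moment conditions in regression estimation. We know of no earlier tail threshold for the testing problem considered here.

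The closest antecedent of the gap between our two exponents is Zeng et al. (2024). With one covariate of $M$ levels, they show that the nonparametric part of the error in estimating a treatment effect is $M/n$, up to logarithms. It falls to $\sqrt M/n$ if the covariate law is known or the effect is homogeneous. That estimation bound does not transfer to testing: for binary responses, Canonne et al. (2018) test conditional independence at fixed distance with $O(M^{6/7})$ observations. Corollary 2 shows that two additive covariates push the exponent of $M$ arbitrarily close to one, even with known marginals and a homogeneous effect. A related gap between known and unknown design covariance appears for explained variance in dense linear regression (Verzelen and Gassiat, 2018; Kong and Valiant, 2018).

Several tools are borrowed. Linear systems in the entrywise square of a residual projection appear in Rao (1970), and Cattaneo et al. (2018) control them by diagonal dominance under a leverage bound. Our recursion removes the need for that bound. Moment matching is a standard lower bound method (for example, Wu and Yang, 2016). The local description of sparse block models by spins on trees is used by Mossel et al. (2015). Our comparison of sampling with and without replacement is of the kind studied by Diaconis and Freedman (1980).

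## 6 Discussion

For additive means with $s>1/4$, the difficulty identified by Averin et al. has two regimes. Above the Cauchy index, least squares on the original scale recovers the first-order behaviour of GCM with known means. Below it, at depth two or more, no regression method can provide both validity and uniform root-$n$ sensitivity. Allowing general interactions of order $q$ moves the boundary to $\nu=q$ at depths $d\ge2q$.

**Limitations.**

- The tail lower bound uses edges confined to extreme values of $Z$. It does not prevent detection of an edge that also acts in the bulk.
- The bounds are uniform over a class, so they do not contradict GFCM's pointwise theorem under smoothness on the rank scale.
- The least favourable copulas have fine structure that changes with $n$. We do not determine the rate for unknown smooth copulas, or for an unknown law when $q\le d<2q$.
- Below the root-$n$ range we identify exponents, but not the subpolynomial factors.
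- The upper bound covers fixed features whose conditional means satisfy (M2). It does not cover GFCM's scale and quantile features, which are formed from estimated residuals.
- The constants in Algorithm 1 were chosen for the proof. We report no simulations.

## Appendix

## A Validity

We identify a mean function with its vector of values at the sample points.

**Lemma 1 (One shell).** *Algorithm 1 is well defined for any $N$ points in $[-T,T]^d$. Let $Q$ be the matrix for this shell, and put $\mathcal E=N\min\{1,(T^q/(\eta N))^\theta\}$. For all $m,m'$ as in (M2),*
$$\sum_i|Q_{ii}-1|+|m^\top Qm'|+\|Qm\|^2\le C\mathcal E,\qquad \sum_{i\ne l}Q_{il}^2\le C\eta N.$$

*Proof.* If step 2 is never executed, then $Q=0$ and $N\le C\mathcal E$, so the claim holds. Otherwise $\eta N\ge T^q$ and $\mathcal E=N(T^q/(\eta N))^\theta$.

*The weights.* A projection $R$ satisfies $\sum_lR_{il}^2=R_{ii}$. When $R_{ii}\ge3/4$, this gives
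$$R_{ii}^2-\sum_{l\ne i}R_{il}^2=2R_{ii}^2-R_{ii}\ge\frac38.$$
The system in step 2 is therefore strictly diagonally dominant and has a unique solution. Examining a coordinate where $|w_i|$ is largest gives $\|w\|_\infty\le\frac83\|t\|_\infty$.

Since $|(Q_k)_{ii}|\le\|w\|_\infty$, each step multiplies $\|t\|_\infty$ by at most $4$. At the start of step $k$, the vector $t$ is thus supported on $S_k$ and bounded by $4^k$. The weights of that step are bounded by $3\cdot4^k$.

*The remaining points.* The leverages $1-(R_k)_{ii}$ sum to at most $D_k$, so $|S_{k+1}|\le4D_k$. As $\theta\le2/3$, it follows that
$$|S_k|\,(T^q/D_k)^\theta\le C\,5^{-6k(1-\theta)}\mathcal E\le C\,25^{-k}\mathcal E.\tag{4}$$
This holds up to and including the first unexecuted step $k^*$. At that step $T^q/D_{k^*}>1/D_*$, so
$$\sum_i|Q_{ii}-1|=\|t\|_1\le4^{k^*}|S_{k^*}|\le C\mathcal E.$$

*The means.* At an executed step, $T^q/D_k\le1$. By (1) and (4), $\|R_km\|^2\le C\,25^{-k}\mathcal E$. Hence
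$$\|Q_km\|\le C(4/5)^k\sqrt{\mathcal E},\qquad |m^\top Q_km'|\le C(4/25)^k\mathcal E.$$
Both bounds are summable in $k$.

*The off-diagonal entries.* Let $W=\mathrm{diag}(w)$ at step $0$. Then
$$Q_0-W=-(I-R_0)W-R_0W(I-R_0)$$
has Frobenius norm at most $C\sqrt{\eta N}$. For $k\ge1$,
$$\|Q_k\|_F\le3\cdot4^k|S_k|^{1/2}\le C(4/125)^k\sqrt{\eta N}.$$
Summing proves the last claim. ∎

*Proof of Theorem 1.* Expand
$$n\hat\beta-\sum_ie_{X,i}e_{Y,i}=\sum_i(Q_{ii}-1)e_{X,i}e_{Y,i}+\sum_{i\ne l}Q_{il}e_{X,i}e_{Y,l}+m_X^\top Qe_Y+e_X^\top Qm_Y+m_X^\top Qm_Y.$$
The matrix $Q$ is symmetric and block diagonal over shells, so the bounds of Lemma 1 add. Write $\mathcal E_j$ for the quantity in shell $j$, and $\mathcal E_+=\sum_j\mathcal E_j$.

Condition on all the $Z_i$. The first and last terms have expected absolute value at most $C\mathcal E_+$. By independence and (M3), the second has second moment at most $C\eta n$. The third and fourth have second moments at most $C\mathcal E_+$. The whole expression thus has conditional expected absolute value at most $C(1+\mathcal E_++\sqrt{\eta n})$.

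The quantity $\mathcal E_j$ is an increasing concave function of the count in shell $j$, whose mean is at most $Cn2^{-j\nu}$. By Jensen's inequality,
$$\mathbb E\,\mathcal E_j\le\frac{Cn}{\eta}\min\big\{2^{-j\nu},\ n^{-\theta}\,2^{j(q+\nu)(\theta-\tau)}\big\}.$$
Use the second entry when $2^{j(q+\nu)}\le n$, and the first otherwise. Summing gives $\mathbb E\,\mathcal E_+\le Cnr_n/\eta$, which proves the first assertion. The second follows because $\mathrm{Var}(e_Xe_Y)\le C$. ∎

*Proof of Corollary 1.* Here $\theta,\tau>1/2$, so the bound in Theorem 1 is $o(n^{-1/2})$. By (M3), $\mathbb E|e_Xe_Y|^{5/2}\le C$. Lyapunov's theorem therefore gives the uniform central limit theorem for $\hat\beta$. It remains to treat $\hat\sigma$.

In a fitted shell, $\hat e_X-e_X=R_0m_X-(I-R_0)e_X$. An unfitted shell contains at most $C\mathcal E_j$ points. Therefore
$$n^{-1}\,\mathbb E\|\hat e_X-e_X\|^2\le C(\eta+r_n/\eta)=O(\eta),$$
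and likewise for $Y$.

The clipped product and its square are $2\eta^{-3/8}$-Lipschitz in each residual. Replacing estimated residuals by true ones changes their averages by $O_P(\eta^{1/8})$. Finally, $e_X^2e_Y^2$ is uniformly integrable. The clipping is thus negligible, and the weak law of large numbers holds uniformly. Hence $\hat\sigma^2-\mathrm{Var}(e_Xe_Y)\to0$ in probability, uniformly. ∎

## B Undetectable edges

A *spin field* with parameter $\lambda$ on a tree is a random assignment of signs to its vertices, with law
$$2^{-\#\text{vertices}}\prod_{\text{edges }cc'}\big(1+\lambda\,\sigma(c)\sigma(c')\big).$$
The edge products are independent with mean $\lambda$, so $\mathbb E[\sigma(c)\sigma(c')]=\lambda^{\mathrm{dist}(c,c')}$.

A *spin model* $h$ is a finite list of rational triples $(\lambda_l,a_l,b_l)$ with $|\lambda_l|\le1/2$. On any tree, it defines independent spin fields $\sigma_l$ with parameters $\lambda_l$. For each edge $e=cc'$, set
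$$U_e=\sum_la_l\big(\sigma_l(c)+\sigma_l(c')\big),\qquad V_e=\sum_lb_l\big(\sigma_l(c)+\sigma_l(c')\big).$$
Write $G_h=\mathbb E\exp\{\sum_e(x_eU_e+y_eV_e)\}$ and $\Delta=\sum_ex_ey_e$, where $x_e,y_e$ are formal variables.

**Lemma 2 (Matching on all small trees).** *For all integers $k\ge1$ and $r\ge2$, there are spin models $h=1,\dots,H$, strictly positive rational probability vectors $\gamma_0,\gamma_1$, and $\rho_0>0$ such that*
$$\sum_h\gamma_0(h)\,G_h=e^{\rho_0\Delta}\sum_h\gamma_1(h)\,G_h\tag{5}$$
*through total degree $r$, simultaneously on every tree with at most $k$ edges.*

*Proof.* Choose one tree from each of the finitely many isomorphism classes. Let $\mathcal R$ be the product, over these trees, of the rational polynomial algebras in $(x_e,y_e)$, truncated above degree $r$. Each $G_h$ defines an element of the finite-dimensional algebra $\mathcal R$.

Let $\mathcal A$ be the rational span of these elements. Concatenating two lists multiplies their generating functions, and the empty list gives $1$. Thus $\mathcal A$ is a subalgebra.

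We claim that $\Delta\in\mathcal A$. For a list with one triple $(\lambda,a,b)$, the element $G_h$ is a polynomial in $(\lambda,a,b)$ with coefficients in $\mathcal R$. By interpolation on a rational grid with $|\lambda|\le1/2$, all of these coefficients belong to $\mathcal A$.

For distinct edges $e,f$, let $j(e,f)$ be the distance between their nearest endpoints. The four endpoint distances are then $j,j+1,j+1,j+2$. The coefficient of $ab$ is therefore
$$2(1+\lambda)\,\Delta+(1+\lambda)^2\sum_{e\ne f}\lambda^{j(e,f)}\,x_ey_f.$$
This is a polynomial in $\lambda$ with coefficients in $\mathcal A$. Its derivative at $\lambda=-1$ is $2\Delta$, which proves the claim.

Choose spin models such that $G_1,\dots,G_H$ form a basis of $\mathcal A$, and let $\gamma_1$ be uniform. Since $\Delta$ is nilpotent, $e^{\rho\Delta}\sum_h\gamma_1(h)G_h$ belongs to $\mathcal A$ for rational $\rho$. Its coordinates in the basis are rational polynomials in $\rho$, equal to $1/H$ at zero. They sum to one, as the constant terms show. For a small rational $\rho_0>0$ they are all positive, and we take them as $\gamma_0$. ∎

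*Proof of Theorem 2.* The index $j=0$ refers to the first family and $j=1$ to the second.

*Step 1: constants.* Put $\epsilon'=\epsilon/(3s)$. Apply Lemma 2 with fixed integers $k>2/\epsilon'$ and $r\ge\max\{2,2/\epsilon\}$. Let model $h$ consist of $l_h$ triples $(\lambda_{hl},a_{hl},b_{hl})$. A *type* is a pair $(h,\sigma)$ with $\sigma\in\{-1,1\}^{l_h}$. Define
$$\mu_j(h,\sigma)=\gamma_j(h)\,2^{-l_h},\qquad K_j\big((h,\sigma),(h,\sigma')\big)=\frac1{\gamma_j(h)}\prod_l(1+\lambda_{hl}\,\sigma_l\sigma_l'),$$
and put $K_j=0$ between types with different $h$. The kernel $K_j$ is symmetric and bounded, and it integrates to one against $\mu_j$ in either argument.

Set $T=\pi^{-1/\nu}$ and $A=(\rho_n/\rho_0)^{1/2}$. Let $J$ be the least integer above $n^{\epsilon'}\max\{T,(n\pi)^{1/q}\}$ for which all the numbers $J\mu_j(h,\sigma)$ are integers. Put $M=J^q$. Then
$$A(J/T)^s=O(n^{-\epsilon/6}),\qquad M\ge n^{\epsilon'}n\pi,\qquad nA^{r+1}\to0.\tag{6}$$

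*Step 2: the conditioners.* Let $F$ be the $t_\nu$ distribution function, and define
$$I=\{z:1-2\pi\le F(z)<1-\pi\},\qquad \zeta(z)=J\,\frac{F(z)-1+2\pi}{\pi}.$$
Applied coordinatewise, $\zeta$ represents a point of $I^q$ as $c+\xi$. Here $c\in\{0,\dots,J-1\}^q$ is its *cell* and $\xi\in[0,1)^q$ is its *offset*. There are $M$ left cells for $(Z_1,\dots,Z_q)$ and $M$ right cells for $(Z_{q+1},\dots,Z_{2q})$.

An *arrangement* assigns types to cells so that each type occurs exactly $M\mu_j(h,\sigma)$ times on each side. Family $j$ has one member per arrangement, under which $Z$ is drawn as follows.

- With probability $1-\pi$, draw $Z_1,\dots,Z_{2q}$ independently from $F$ conditioned on the complement of $I$.
- With probability $\pi$, draw a left cell $c$ and a right cell $c'$ with probability $M^{-2}K_j(\mathrm{type}(c),\mathrm{type}(c'))$. Give both blocks the same independent uniform offset. Call this a *tail observation*.

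Any further coordinates are independent $t_\nu$ variables. In a tail observation each cell is marginally uniform, so every $Z_i$ has law $t_\nu$.

*Step 3: the responses.* Fix a smooth function $\omega$ with values in $[0,1]$ and compact support in $(0,1)^q$, equal to one on a set of volume at least $1/2$. Let $u$ be the sum of a left and a right component. Each component vanishes outside $I^q$, and equals
$$A\,\omega(\xi)\sum_la_{hl}\,\sigma_l$$
at offset $\xi$ in a cell of type $(h,\sigma)$. Define $v$ in the same way with $b_{hl}$. Put $\rho(z)=\rho_n\,\omega(\xi)^2$, where $\xi$ is the left offset, and $\rho(z)=0$ when the left block is outside $I^q$.

On $I$ we have $1+z\asymp T$. Also $|F^{(l)}(z)|\le C_l(1+z)^{-\nu-l}$ for $l\ge1$. Thus $|\zeta^{(l)}|\le C_lJT^{-l}$, and the order-$l$ derivatives of each component are $O(A(J/T)^l)$. Since $J\ge T$, its Hölder norm is $O(A(J/T)^s)$, which tends to zero by (6). This proves properties 1 and 2.

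*Step 4: only small trees are observed.* Observations outside the tail have the same law in every member of both families. We may therefore condition on the set of tail observations and compare only these. By Markov's inequality and (6), their number $N$ satisfies $N/M\le n^{-\epsilon'/2}$ with probability tending to one. The bounds below are uniform over such $N$.

The tail observations form a bipartite multigraph on the cells. Given the arrangement, its edges are independent, and each possible edge has probability at most $C/M^2$. The expected number of cycles, counting repeated edges, is at most
$$\sum_{l\ge1}M^{2l}\,(CN/M^2)^{2l}=o(1).$$
The expected number of subtrees with $k+1$ edges is at most
$$CM^{k+2}(N/M^2)^{k+1}=CN(N/M)^k=o(1).$$
Let $\mathcal G$ be the event that the graph is a forest whose trees have at most $k$ edges. Then $\Pr(\mathcal G)\to1$ under both families.

*Step 5: replacing arrangements by independent types.* Let $P_j$ be the law of the tail observations under a uniformly random arrangement. Record each observation by its two cells, its offset and its response. Then $P_j$ has density
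$$\mathbb E\prod_{i=1}^NM^{-2}K_j\big(\mathrm{type}(c_i),\mathrm{type}(c_i')\big)\,L_i,\tag{7}$$
where $L_i$ is the response density and the expectation is over the types of the visited cells.

On one side, a uniform arrangement is an independent $\mu_j$ assignment conditioned on having counts $M\mu_j$. Specify the types of $l\le N$ cells, and let $\mathbf l$ be their count vector. The ratio of the probability of this specification under a uniform arrangement to its probability under independence is
$$\frac{\Pr\{\mathrm{Mult}(M-l,\mu_j)=M\mu_j-\mathbf l\}}{\Pr\{\mathrm{Mult}(M,\mu_j)=M\mu_j\}}.$$
Suppose there are $b+1$ types. By the multinomial local limit theorem, the denominator is $(c_j+o(1))M^{-b/2}$ for some $c_j>0$. The numerator is at most $(c_j+o(1))(M-l)^{-b/2}$, uniformly in $\mathbf l$. Since $N=o(M)$, the ratio is at most $1+o(1)$. The two sides are independent.

Let $\tilde P_j$ be the measure on $\mathcal G$ obtained from (7) by using independent types. We have shown that $P_j\le(1+o(1))\tilde P_j$ on $\mathcal G$.

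A tree has one more vertex than it has edges. Consequently, the product of $\mu_j$ over its vertices and $K_j$ over its edges is a probability law on types. This law chooses one model $h\sim\gamma_j$ for the whole tree, and then draws that model's spin fields. In particular, $\tilde P_j$ gives mass $M^{-2N}$ to each edge sequence in $\mathcal G$, so its total mass is at most one. Together with $P_j(\mathcal G)\to1$, the domination above implies
$$\|P_j-\tilde P_j\|_1\to0.\tag{8}$$

*Step 6: matching the responses.* The measures $\tilde P_0$ and $\tilde P_1$ agree on edges and offsets. Given these, different trees are independent. Write $\omega_e$ for the value of $\omega$ at the offset of edge $e$. On one tree, the response density is
$$\bar L_j=\sum_h\gamma_j(h)\ \mathbb E_h\bigotimes_eL\big(A\omega_eU_e,\ A\omega_eV_e,\ j\rho_0A^2\omega_e^2\big).$$

Expand this in $A$ about zero, and use (2) to replace every derivative in $\rho_e$ by $\partial_{u_e}\partial_{v_e}$. The two Taylor series are obtained from the two sides of (5) by substituting
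$$x_e=A\omega_e\,\partial_{u_e},\qquad y_e=A\omega_e\,\partial_{v_e},$$
and applying the result to $\bigotimes_eL(u_e,v_e,0)$ at zero. They therefore agree through order $r$.

There are finitely many trees and models, and $0\le\omega_e\le1$. Taylor's theorem in $L^1$ gives $\|\bar L_0-\bar L_1\|_1\le CA^{r+1}$. Summing over at most $n$ trees and using (6), we obtain $\|\tilde P_0-\tilde P_1\|_1\to0$. With (8), this proves property 3. ∎

**Remark.** The shared offset makes the law of $Z$ singular, but this is inessential. Add to the right offset, modulo one, an independent uniform vector in $[0,n^{-2}]^q$. Then $Z$ has a density and the same marginals. Each response law moves by $O(n^{-2})$ in $L^1$, so the theorem still holds.

*Proof of Corollary 2.* Use the family $L=\frac14[(1+ux)(1+vy)+\rho xy]$, which has means $u,v$ and covariance $\rho$. Apply Lemma 2 with $k>1/\epsilon$ and $r=2k$, and let $M_0$ be a common denominator of the $\mu_j(h,\sigma)$.

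Repeat the construction with the levels as cells, every observation a tail observation, $\omega\equiv1$, and $A$ a small constant. Steps 4 and 5 apply because $n/M\to0$ and $n(n/M)^k\to0$. In Step 6, each $\bar L_j$ is a polynomial in $A$ of degree at most $2k$, so $\bar L_0=\bar L_1$ exactly. The hidden covariance is $\rho=\rho_0A^2$.

For the converse, let $R$ be the residual projection for the $2M$ level indicators. Given the conditioners, $\mathbf X^\top R\mathbf Y=e_X^\top Re_Y$ has variance at most $Cn$. Its mean is zero under the null, and $\rho\,\mathrm{tr}R\ge\rho n/2$ under the alternative. Reject above $\rho n/4$ and apply Chebyshev's inequality. ∎

## C A known conditioning law

*Upper bound in Theorem 3(ii).* Put
$$\delta=\max\{n^{-4s/(4s+q)},\ n^{-2\nu/(2\nu+q)}\}.$$
For each shell with $2^{-j\nu}\ge\delta$, set $D_j=D_*2^{jq}(2^{-j\nu}/\delta)^{q/(2s)}$. Let $V\subset L^2(P_Z)$ be the sum of the spaces $\mathbf 1_{B_j}V(2^j,D_j)$ over these $O(\log n)$ shells.

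By (1), each such shell contributes at most $C\delta$ to the squared $L^2$ error in approximating a mean from $V$. The other shells have total probability $O(\delta)$, and the means are bounded. Since $D_j$ is geometric in $j$,
$$D_j\le D_*\max\{\delta^{-q/(2s)},\ \delta^{-q/\nu}\}\le D_*n^2\delta^2.$$

Let $\Pi(z,z')$ be the kernel of the orthogonal projection on $V$, and use the second-order estimator
$$\tilde\beta=\frac1n\sum_iX_iY_i-\frac1{n(n-1)}\sum_{i\ne l}X_i\,\Pi(Z_i,Z_l)\,Y_l.$$
Its bias is $\langle m_X-\Pi m_X,\ m_Y-\Pi m_Y\rangle=O(\delta\log n)$.

The first-order projections of the double sum have bounded second moments. Its kernel has second moment at most $C\,\mathbb E\,\Pi(Z,Z')^2=C\dim V$, where $Z'$ is an independent copy of $Z$. The Hoeffding decomposition then gives
$$\mathrm{Var}(\tilde\beta)\le C\big(n^{-1}+n^{-2}\dim V\big).$$
Hence $\mathbb E|\tilde\beta-\beta|\le C(n^{-1/2}+\delta\log n)$.

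*Lower bound in Theorem 3(ii).* Use the cells of Appendix B on the first $q$ coordinates only, with $T=\pi^{-1/\nu}$, an integer $J\ge T$, and $M=J^q$. With probability $\pi$, the cell and offset are uniform. Otherwise these coordinates are drawn outside $I$, as before. The remaining coordinates are independent $t_\nu$ variables. This law of $Z$ is common to both hypotheses.

Put $A=c(T/J)^s$ with $c$ small. Let $t=A\omega(\xi)$ in a cell, and $t=0$ elsewhere. Give the cells independent uniform signs $\sigma$. For $x,y\in\{-1,1\}$, define the null and alternative response laws
$$p_\sigma=\tfrac14(1+t\sigma_{\rm cell}\,x)(1+t\sigma_{\rm cell}\,y),\qquad \bar p=\tfrac14(1+t^2xy).$$
Both give members of $\mathcal P$, by Step 3 of Appendix B. The alternative has $\beta\ge\pi A^2/2$.

A direct calculation gives
$$\mathbb E_Z\sum_{x,y}\frac{p_\sigma\,p_{\sigma'}}{\bar p}=1+a\sum_{\rm cells}\sigma_{\rm cell}\,\sigma'_{\rm cell},\qquad a=\frac\pi M\,\mathbb E_\xi\frac{2t^2}{1+t^2}\le\frac{2\pi A^2}{M}.$$
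The $\chi^2$ divergence of the null mixture from the alternative sample law is therefore at most
$$\cosh(na)^M-1\le\exp(2n^2\pi^2A^4/M)-1.$$

For small $c$, this is less than $1/4$ under either of two choices.

- With $\pi=n^{-2\nu/(2\nu+q)}$ and $J=\lceil T\rceil$, we get $\beta\gtrsim n^{-2\nu/(2\nu+q)}$.
- With $\pi=1/4$ and $J=\lceil n^{2/(4s+q)}\rceil$, we get $\beta\gtrsim n^{-4s/(4s+q)}$.

In both cases the total variation distance is below $1/2$. The bound of order $n^{-1/2}$ was proved in Section 4.3. ∎
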